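# A Toeplitz Theorem for Inexact Inertial Methods with Prescribed Coefficients for Demimetric Mappings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations in which a mapping is applied to a prescribed affine combination of a starting point and all its earlier values. The coefficients may have any sign, and the memory may be unbounded. We characterize the arrays of coefficients (with distinct rows) that give strong convergence, under errors controlled by a summable sequence, for all demiclosed demimetric mappings whose constant lies below a given bound. The criterion consists of boundedness of the iterates and four scalar conditions on the array. The limit is the metric projection of an explicit weighted sum of the computed values. If the negative coefficients satisfy a summability condition, which covers multistep inertia with bounded parameters, the criterion also characterizes convergence without errors. As a consequence, a weakly convergent method with bounded memory and nonnegative mean lag can be made strongly convergent without letting its inertia vanish, at an arbitrarily small loss in the demimetric constant.

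2020 *Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 47J25, 40C05.

*Keywords.* Inertial algorithm; Demimetric mapping; Strong convergence; Toeplitz theorem; Variational inequality.

## 1. Introduction

Let $H$ be a real Hilbert space and $\eta<1$. A mapping $T:H\to H$ with nonempty fixed point set $F(T)$ is $\eta$-*demimetric* [19] if
$$\langle x-Tx,\,x-q\rangle\ge \frac{1-\eta}{2}\|x-Tx\|^2,\qquad x\in H,\ q\in F(T).$$
We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. Projections and resolvents with fixed points have both properties. So does the subgradient extragradient step of Censor et al. [5] for a solvable monotone Lipschitz variational inequality.

Successive approximations need not converge in norm, even for averaged nonexpansive mappings [11, 13]. The usual remedy, due to Halpern [12], is to mix a fixed vector $u$ into every step. Kraikaew and Saejung [14] applied it to the subgradient extragradient method. A second common modification is the inertial term $\theta_n(x_n-x_{n-1})$ of Polyak [17], for which weak convergence theorems are given in [1, 4, 20].

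The two devices are difficult to combine, because extrapolation destroys the convexity on which the analysis of Halpern's method rests. Most strong convergence theorems force the inertial term to be negligible compared with the weight of $u$. Others use a Lyapunov function designed for one scheme [18]. Ugwunnadi et al. [22] restored convexity by reversing the sign of the inertia:
$$\begin{cases} w_n=x_n+\theta_n(x_{n-1}-x_n),\\ x_{n+1}=\alpha_nx_n+\beta_nQ_nw_n+(1-\alpha_n-\beta_n)u.\end{cases}$$
Here $Q_n$ is a subgradient extragradient step followed by a relaxed average of infinitely many demimetric mappings.

When the parameters are fixed in advance, elimination of the auxiliary sequences brings such methods to the form
$$y_0=u,\qquad x_n=\sum_{k=0}^{n-1}a_{nk}y_k,\qquad y_n=Tx_n,\qquad n\ge1,\tag{1}$$
where the $a_{nk}$ are real, $\sum_k a_{nk}=1$, and $T$ may depend on $n$. Mann [16] introduced this process for nonnegative coefficients, by analogy with summability theory. Sufficient conditions for weak convergence were found by Combettes and Pennanen [7] for nonnegative coefficients and by Combettes and Glaudin [6] for real ones. Linear mappings are treated in [3, 10]. In summability theory, the theorem of Toeplitz [21] says exactly which real matrices preserve all limits. This suggests the following question.

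*For which real arrays does (1) converge strongly for every problem?*

We answer it for demiclosed demimetric mappings with constant below any given bound, when convergence is required to survive the errors described in Definition 2.1. These include summable errors in evaluating $T$, arbitrary starting values, and anchors $u_n\to u$. The answer, Theorem 3.1, resembles Dahlquist's equivalence theorem [8]: convergence is equivalent to stability together with consistency. Stability means only that the iterates are always bounded. The remaining conditions concern numerical sequences formed from the array. Corollary 3.2 gives the criterion without errors for arrays with a bounded amount of extrapolation.

With coefficients of both signs, neither convexity nor Fejér monotonicity is available, so the proof differs from the usual ones. If an orbit did not converge, we could start many orthogonal copies of it, one after another, at a negligible cost per copy. Their sum would violate stability.

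Corollary 3.3 is a weak-to-strong principle for inertial methods with bounded memory. Unlike the principle of Bauschke and Combettes [2], it uses neither Fejér monotonicity nor additional projections. In Section 4 we find the sharp range of $\eta$ for stationary multistep methods satisfying a root condition, and we return to the problem of [22].

## 2. Preliminaries

An *array* is a real matrix $A=(a_{nk})_{n,k\ge0}$ with $a_{nk}=0$ for $k\ge n$ and $\sum_ka_{nk}=1$ for $n\ge1$. Let $(g_{nk})$ be the lower triangular matrix $(I-A)^{-1}$. Thus
$$g_{nn}=g_{n0}=1,\qquad g_{nk}=\sum_{k\le l<n}a_{nl}g_{lk}=\sum_{k<l\le n}g_{nl}a_{lk}\quad(k<n).\tag{2}$$
For a sequence $\sigma=(\sigma_n)_{n\ge1}$ of numbers or vectors, put
$$[\sigma]=\sup_n\sum_{k=1}^n|g_{nk}|\,\|\sigma_k\|.$$
This quantity is monotone and countably subadditive on nonnegative sequences, and $\|\sigma_n\|\le[\sigma]$. For $0\le k\le N<n$, put
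$$c^N_n=\sum_{j\le N}|a_{nj}|,\qquad \mu^N_{nk}=\sum_{N<l\le n}g_{nl}a_{lk},$$
and let these numbers be zero for other indices. The *Toeplitz constant* of $A$ is
$$B=\sup_N\,[c^N]=\sup_{n>N}\ \sum_{k\le N<l\le n}|g_{nl}a_{lk}|.$$
Both $\sum_k|a_{nk}|$ and $\sum_k|\mu^N_{nk}|$ are at most $B$.

A *trajectory* is any sequence $(Y_n)_{n\ge0}$ in a real Hilbert space, together with $X_n=\sum_ka_{nk}Y_k$ and the *residuals* $R_n=X_n-Y_n$, $n\ge1$. Inverting $I-A$ gives
$$X_n=Y_0-\sum_{1\le k<n}g_{nk}R_k.\tag{3}$$
Hence $Y_0$ and the residuals can be chosen freely. Inverting only on the indices greater than $N$ gives
$$Y_n=\sum_{k\le N}\mu^N_{nk}Y_k-\sum_{N<l\le n}g_{nl}R_l,\qquad n>N.\tag{4}$$
In particular, $\sum_k\mu^N_{nk}=1$.

**Definition 2.1.** Let $\Gamma\subset H$ be nonempty, closed and convex, and let $\rho>0$. Sequences $(x_n)_{n\ge1}$ and $(y_n)_{n\ge0}$, with $u=y_0$ and $r_n=x_n-y_n$, form a $\rho$-*orbit for* $\Gamma$ if the following hold.

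(O1) $x_n=\sum_{k<n}a_{nk}(y_k+e_{nk})$, where $e_k=\lim_ne_{nk}$ exists for each $k$, and $\|e_{nk}\|\le\varepsilon_k+\dots+\varepsilon_{n-1}$ for some summable sequence $\varepsilon_j\ge0$.

(O2) $\langle r_n,x_n-q\rangle\ge\rho\|r_n\|^2$ for all $n\ge1$ and $q\in\Gamma$.

(O3) If $r_n\to0$ and $x_n\rightharpoonup z$ along a subsequence, then $z\in\Gamma$.

The orbit is *exact* if all $e_{nk}$ vanish. Boundedness and convergence of an orbit refer to $(x_n)$.

If $T$ is demiclosed and $\eta$-demimetric, then $y_n=Tx_n$ satisfies (O2) and (O3) with $\Gamma=F(T)$ and $\rho=(1-\eta)/2$. The choice $e_{nk}=e_k$ represents summable evaluation errors and arbitrary starting values. The choice $e_{n0}=u_n-u$ represents anchors $u_n\to u$.

Given $\rho>0$, we write $\lambda=1/(2\rho)$ and $W(x,r)=\langle r,x\rangle-\rho\|r\|^2$. The form $W$ is additive over orthogonal direct sums, and $W(x,r)\ge0$ implies $\|r\|\le\|x\|/\rho$. Also,
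$$W(x-x^*,r-r^*)=W(x,r)-\langle r^*,x\rangle-\langle r,x^*\rangle+\langle r^*,x^*+2\rho r-\rho r^*\rangle.\tag{5}$$
For a trajectory we abbreviate $W_n=W(X_n,R_n)$.

**Definition 2.2.** The array is $\rho$-*stable* if there is a constant $S$ such that $\sup_n\|X_n\|\le S\|Y_0\|$ for every trajectory with all $W_n\ge0$.

Since residuals may be set to zero from any index on, the bound for $X_n$ needs $W_k\ge0$ only for $k<n$. Part (iii) of the next lemma expresses stability in terms of the array alone. It is the semidefinite duality familiar from performance estimation [9].

**Lemma 2.3.** *The following are equivalent.*

(i) *$A$ is $\rho$-stable.*

(ii) *Every exact $\rho$-orbit is bounded.*

(iii) *There are $S$ and $d_{nk}\ge0$ such that $X_n^2+\sum_{1\le k<n}d_{nk}W_k\le S^2Y_0^2$ for all $n$ and all real trajectories.*

*In this case $g^*:=\sup_{n,k}|g_{nk}|<\infty$, and hence $[\sigma]\le g^*\sum_n\|\sigma_n\|$.*

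*Proof.* Subtracting a point of $\Gamma$ shows that (i) implies (ii).

If (i) fails, there are trajectories with $W^j_n\ge0$, $\|Y^j_0\|\le2^{-j}$ and $\|X^j_{n_j}\|\ge j$. Redefine $R^j_n=\lambda X^j_n$ for $n\ge n_j$. By (3) and induction, $\|X^j_n\|\le K_n2^{-j}$ with $K_n$ independent of $j$. The direct sum over $j$ is therefore well defined and unbounded. It is an exact $\rho$-orbit for $\{0\}$, because (O3) holds in each component. Thus (ii) implies (i).

Summation over coordinates shows that (iii) implies (i). Conversely, assume (i) and fix $n$. By scaling and direct sums, the vectors
$$(\|X_n\|^2-S^2\|Y_0\|^2,\ W_1,\dots,W_{n-1})$$
form a convex cone. This cone misses the open positive orthant, so some nonzero functional with nonnegative coefficients is nonpositive on it. The real trajectory with $Y_0=1$ and small positive residuals has $W_1,\dots,W_{n-1}>0$. Hence the first coefficient of the functional is positive, and (iii) follows.

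Finally, take $Y_0=1$, $R_k=1/\rho$, and all other residuals zero. Then every $W_n$ is zero, so $|1-g_{nk}/\rho|\le S$ for $n>k\ge1$. □

The next lemma shows that stability alone yields an energy estimate.

**Lemma 2.4.** *Let $A$ be $\rho$-stable. There is a constant $D$ such that every trajectory with $W_n\ge w_n-\sigma_n$, where $w_n,\sigma_n\ge0$, satisfies*
$$\sup_n\|X_n\|^2+[w]\le D\big(\|Y_0\|^2+[\sigma]\big).$$

*Proof.* Suppose $0<[\sigma]<\infty$, and put $c=2\sqrt{(1+\rho)[\sigma]}$. Consider the real trajectory with initial value $c$ and residuals $R'_n=2\sigma_n/c$. By (3),
$$X'_n-\rho R'_n\ge c-2(1+\rho)[\sigma]/c=c/2,$$
so $W'_n\ge\sigma_n$. Adjoining it as a new coordinate removes $\sigma$ and increases $\|Y_0\|^2$ by $4(1+\rho)[\sigma]$. We may therefore assume $\sigma=0$.

Put $M=S\|Y_0\|$. Then $\|X_n\|\le M$ and $w_n\le M^2/(4\rho)$, so we may assume $M>0$. For arbitrary signs, adjoin the real trajectory with initial value $0$ and residuals $R''_n=\pm w_n/(2M)$. Suppose the enlarged trajectory has nonnegative $W$ at all indices below $n$. Stability gives $|X''_n|\le M$, and therefore
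$$W''_n\ge-\frac{w_n}{2M}\Big(M+\frac M8\Big)\ge-w_n.$$
So the enlarged trajectory has nonnegative $W$ at $n$ too. By induction, $|X''_n|\le M$ for all $n$ and all signs. By (3), $\sum_{1\le k<n}|g_{nk}|w_k\le2M^2$. Hence $[w]\le2M^2+M^2/(4\rho)$. □

**Lemma 2.5.** *Let $A$ be $\rho$-stable. There is a constant $D'$ with the following properties.*

(i) *If $x_n=\sum_ka_{nk}y_k+F_n$ and $w_n:=W(x_n,x_n-y_n)\ge0$ for all $n\ge1$, then*
$$\sup_n\|x_n\|^2+[w]\le D'(\|y_0\|+[F])^2.$$

(ii) *If a real trajectory satisfies $|X_n|,|Y_n|\le M$ for all $n$ and $\sum_nR_n^-\le M$, then $[R]\le D'M$.*

*Proof.* (i) Assume $[F]<\infty$. The trajectory $Y_n=y_n$ has $X_n=x_n-F_n$ and $R_n=x_n-y_n-F_n$. By (5),
$$W_n\ge w_n-K(\|x_n\|+[F])\|F_n\|,$$
where $K$ depends only on $\rho$. Let $M_n=\max_{k\le n}\|x_k\|$, and set the residuals after $n$ to zero. Lemma 2.4 gives
$$M_n^2+[w\mathbf 1_{\le n}]\le2[F]^2+2D\big(\|y_0\|^2+K(M_n+[F])[F]\big).$$
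Absorb the term linear in $M_n$ and let $n\to\infty$.

(ii) Add $(2+2\rho)M$ to every $Y_n$. The residuals do not change, and now $M\le X_n-\rho R_n\le(3+4\rho)M$. Thus $W_n\ge MR_n^+-(3+4\rho)MR_n^-$. Apply Lemma 2.4 and use $[R^-]\le g^*M$. □

Suppose now that $B<\infty$ and that $g_k=\lim_ng_{nk}$ exists for each $k$. Fatou's lemma gives $\sum_{l>k}|g_la_{lk}|\le B$, so we may define the *anchor weights*
$$\omega_k=g_k-\sum_{l>k}g_la_{lk}.\tag{6}$$
By (2), for $k\le N$ we have
$$\nu^N_k:=\lim_n\mu^N_{nk}=g_k-\sum_{k<l\le N}g_la_{lk}.$$
Hence $\nu^N_k\to\omega_k$ as $N\to\infty$, and both $\sum_{k\le N}|\nu^N_k|$ and $\sum_k|\omega_k|$ are at most $B$.

We repeatedly use the following fact: if a bounded sequence in $\ell^1$ converges coordinatewise, then its pairings with any fixed null sequence converge to the pairing of the limit.

**Lemma 2.6.** *Under these assumptions the following hold.*

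(i) *If $\beta\in\ell^1$, $b\in\mathbb R$ and $\sum_j\beta_jg_{jl}=bg_l$ for all $l\ge0$, then $\beta=b\omega$.*

(ii) *Suppose $\omega\ne0$. Then $\sum_k\omega_k=1$, and $\sum_k\omega_kY_k=\lim_nY_n$ for every convergent real trajectory whose residuals vanish eventually. Moreover, if $\sigma\ge0$ vanishes at all indices up to $N$, then*
$$\sum_l|g_l|\sigma_l\le[\sigma]\sum_{j>N}|\omega_j|.\tag{7}$$

(iii) *If a real trajectory satisfies $Y_n\to0$ and $\sum_k\omega_kY_k=0$, then*
$$\lim_{L\to\infty}\ \sup_{n>L}\Big|\sum_{L<l\le n}g_{nl}R_l\Big|=0.$$

*Proof.* (i) Let $k\le N$. By (2), the number $g_{jk}-\sum_{k<l\le N}g_{jl}a_{lk}$ equals $\mathbf 1_{j=k}$ for $j\le N$, and equals $\mu^N_{jk}$ for $j>N$. The hypothesis therefore gives
$$\beta_k+\sum_{j>N}\beta_j\mu^N_{jk}=b\nu^N_k.$$
Let $N\to\infty$.

For (ii) and (iii), let $\beta$ be any coordinatewise limit of $(\mu^{N_i}_{n_ik})_k$ with $n_i>N_i\to\infty$, and put $b=\sum_k\beta_k$. Let $Y$ be a convergent real trajectory whose residuals vanish eventually. Applying (4) to $Y-\lim Y$ gives
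$$\sum_k\beta_kY_k=b\lim_nY_n.\tag{8}$$
Each column $Y_j=g_{jl}$ is such a trajectory, so $\beta=b\omega$ by (i).

(ii) Taking $n_i$ much larger than $N_i$ shows that $\omega$ is itself such a limit. Hence $\omega=(\sum_k\omega_k)\omega$, which gives $\sum_k\omega_k=1$. The second assertion is (8). In particular $g_l=\sum_{j\ge l}\omega_jg_{jl}$, and this implies (7).

(iii) By (4), the sum in question equals $\sum_k\mu^L_{nk}Y_k-Y_n$. Every sequence of pairs $n>L\to\infty$ has a subsequence along which this tends to $\sum_k\beta_kY_k=b\sum_k\omega_kY_k=0$. □

The last lemma shows that exact orbits are no more general than those of a single mapping. Its assumption only excludes evaluating $T$ twice at the same combination.

**Lemma 2.7.** *Suppose the rows of $A$ are pairwise distinct. Every exact $\rho$-orbit for $\Gamma\subset H$ is the first component of an iteration (1) for a demiclosed $(1-2\rho)$-demimetric mapping $T$ on $H\oplus\ell^2$ with $F(T)=\Gamma\times\{0\}$.*

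*Proof.* Let $(\xi_n)_{n\ge0}$ be an orthonormal basis of $\ell^2$. Define a trajectory by $Y_0=\xi_0$ and $R_n=\lambda(X_n-\|X_n\|\xi_n)$. By induction, $Y_0,\dots,Y_{n-1}$ is a basis of $\operatorname{span}\{\xi_0,\dots,\xi_{n-1}\}$ and $X_n\ne0$. Thus the $X_n$ are distinct, $W_n=0$, and $\|R_n\|=\sqrt2\lambda\|X_n\|>0$.

Put $T(x_n,X_n)=(y_n,Y_n)$, and put $T=I-\lambda(I-P_{\Gamma\times\{0\}})$ at all other points. Then $F(T)=\Gamma\times\{0\}$ and $T$ is $(1-2\rho)$-demimetric.

Let $z_i\rightharpoonup z$ and $z_i-Tz_i\to0$. Pass to a subsequence along which either no $z_i$ has the form $(x_n,X_n)$, or $z_i=(x_{n_i},X_{n_i})$ for all $i$. In the first case $\operatorname{dist}(z_i,F(T))\to0$. In the second case $n_i\to\infty$ and $X_{n_i}\to0$, and (O3) applies. In both cases $z\in F(T)$. □

## 3. Main Results

**Theorem 3.1.** *Let $A$ be any real array and let $\rho_0\ge0$. The following are equivalent.*

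(a) *For every $\rho>\rho_0$, every $\rho$-orbit for any set $\Gamma$, in any real Hilbert space, converges strongly to a point of $\Gamma$.*

(b) *The array satisfies the following conditions:*

- (C1) *$B<\infty$;*
- (C2) *$A$ is $\rho$-stable for every $\rho>\rho_0$;*
- (C3) *for each $k$, $\lim_na_{nk}=0$ and $g_k=\lim_ng_{nk}$ exists;*
- (C4) *the anchor weights (6) are not all zero;*
- (C5) *there is a real sequence $t_n\to0$ with $\sum_k\omega_kt_k>0$ and $\sum_{n\ge1}\big(t_n-\sum_ka_{nk}t_k\big)^+<\infty$.*

*In this case $\sum_k\omega_k=1$, and every such orbit converges strongly to*
$$P_\Gamma\Big(\sum_{k\ge0}\omega_k(y_k+e_k)\Big).\tag{9}$$

*If the rows of $A$ are distinct, the equivalence remains true when (a) is restricted to $y_n=Tx_n$ and $\Gamma=F(T)$, where $T$ is demiclosed and $\eta$-demimetric with $\eta<1-2\rho_0$. If (C1) is assumed, either form of (a) may be restricted to exact orbits.*

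*Proof.* We divide the proof into two parts.

**Part 1: (b) implies (a) and (9).** Consider a $\rho'$-orbit with $\rho'>\rho_0$. Fix $\rho\in(\rho_0,\rho')$, define $W$ with this $\rho$, and put $\kappa=\rho'-\rho$.

*Step 1. Bounds.* The vectors $F_n=\sum_ka_{nk}e_{nk}$ satisfy $\|F_n\|\le\sum_j\varepsilon_jc^j_n$. Hence $[F]\le B\sum_j\varepsilon_j$. For $q\in\Gamma$, apply Lemma 2.5(i) to $x_n-q$ and $y_n-q$. It follows that $x_n$, $r_n$ and $y_n$ are bounded, and that $w_n(q)=W(x_n-q,r_n)$ satisfies $[w(q)]<\infty$.

Put $z_k=y_k+e_k$ and $v=\sum_k\omega_kz_k$. Since $\sum_k\omega_k=1$ by Lemma 2.6, we may translate so that $P_\Gamma v=0$. Then
$$0\in\Gamma,\qquad \langle v,q\rangle\le0\quad(q\in\Gamma),\qquad W(x_n,r_n)\ge\kappa\|r_n\|^2.$$
We must show that $x_n\to0$. Since $\langle r_n,q\rangle=w_n(0)-w_n(q)$, we have
$$[Pr]<\infty\tag{10}$$
whenever $P$ is the orthogonal projection onto a finite-dimensional subspace of the algebraic span of $\Gamma$.

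Normalize the sequence in (C5) so that $\sum_k\omega_kt_k=1$, and let $s_n=\sum_ka_{nk}t_k-t_n$ be its residuals. Then $s_n\to0$ by (C1) and (C3), $\sum_ns_n^-<\infty$ by (C5), and $[s]<\infty$ by Lemma 2.5(ii).

Below, $K$ denotes positive constants that depend only on the array, the orbit, $\rho$ and $t$.

*Step 2. Starting a copy of the orbit from zero.* Let $0<\delta<1$, and let $N$ satisfy
$$\sum_{j>N}(\varepsilon_j+|\omega_j|)\le\delta.\tag{11}$$
We construct $L>N$, a trajectory with $Y_0=0$, and sequences $\sigma',\sigma''\ge0$ such that $\sigma'$ is supported in $(N,L]$ and
$$\limsup_n\|X_n-x_n\|\le K\delta,\qquad W_n\ge-\sigma'_n-\sigma''_n,\qquad[\sigma']\le K,\qquad[\sigma'']\le K\delta.\tag{12}$$

For $n>N$ put
$$f_n=x_n-\sum_{N<k<n}a_{nk}y_k,\qquad\varphi_n=\sum_{k\le N}a_{nk}z_k,\qquad\psi_n=f_n-\varphi_n,$$
and let these vectors be zero for $n\le N$. For $n>N$ we have
$$\psi_n=\sum_{k\le N}a_{nk}(e_{nk}-e_k)+\sum_{N<k<n}a_{nk}e_{nk}.$$
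The last sum has norm at most $\sum_{j>N}\varepsilon_jc^j_n$. Consequently $[f]\le K$, and
$$[\psi\mathbf 1_{>L}]\le2B\delta\quad\text{for all large }L.\tag{13}$$

For each $k\le N$, choose a vector in $\operatorname{span}\Gamma$ within $\delta$ of the projection of $z_k$ onto $\overline{\operatorname{span}}\,\Gamma$. Let $P$ be the orthogonal projection onto the span of these vectors, and put $v'=\sum_{k\le N}\omega_kPz_k$. For $q\in\Gamma$ and $k\le N$,
$$|\langle(I-P)z_k,q\rangle|\le\delta\|q\|,\qquad\langle v',q\rangle\le\langle v,q\rangle+K\delta\|q\|\le K\delta\|q\|.$$
After increasing $K$, there is a number $\Lambda$, which may depend on $N$ and $\delta$, such that for all large $n$,
$$|\langle(I-P)z_k,x_n\rangle|\le K\delta+\Lambda\|r_n\|\quad(k\le N),\qquad\langle v',x_n\rangle\le K\delta+\Lambda\|r_n\|.\tag{14}$$
Indeed, otherwise one of these inequalities fails with $\Lambda=i$ at indices $n_i\to\infty$. Since $(x_n)$ is bounded, $r_{n_i}\to0$. By (O3), a weak cluster point $q$ of $(x_{n_i})$ lies in $\Gamma$, and $\|q\|\le\sup_n\|x_n\|$. This contradicts the preceding bounds.

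For $n>L$ define
$$d_n=P\varphi_n-s_nv'=\sum_{k\le N}(a_{nk}-\omega_ks_n)Pz_k,\qquad\Delta_n=\sum_{L<l<n}g_{nl}d_l,$$
and put $d_n=\Delta_n=0$ for $n\le L$. For each $k\le N$, the null sequence $(\mathbf 1_{j=k}-\omega_kt_j)_j$ has zero pairing with $\omega$. Its residual at $n>N$ is $a_{nk}-\omega_ks_n$, which tends to zero. Lemma 2.6(iii) therefore gives $\sup_n\|\Delta_n\|\to0$ as $L\to\infty$. By (10), for all large $L$,
$$(1+[Pr])\sup_n\|\Delta_n\|\le\delta.\tag{15}$$

The trajectory $(y_n\mathbf 1_{n>N})$ has residuals $r_n-f_n$ for $n>N$. Add $d_n$ to these residuals. By (3), the resulting trajectory vanishes up to $N$ and satisfies
$$X_n=x_n-f_n-\Delta_n,\qquad R_n=r_n-f_n+d_n,\qquad n>N.$$
Since $\varphi_n\to0$, the first assertion of (12) follows from (13) and (15).

For $N<n\le L$, formula (5) gives $W_n\ge-K\|f_n\|$. We take $\sigma'_n=K\|f_n\|$ at these indices.

For $n>L$, apply (5) with
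$$x^*=\varphi_n+\psi_n+\Delta_n,\qquad r^*=(I-P)\varphi_n+s_nv'+\psi_n.$$
Put $c_n=c^N_n+|s_n|$. Then $c_n\to0$ and $[c]\le K$. Moreover, $\|\varphi_n\|+\|s_nv'\|\le Kc_n$ and $P\Delta_n=\Delta_n$. By (14),
$$\langle(I-P)\varphi_n+s_nv',x_n\rangle\le c_n(K\delta+\Lambda\|r_n\|)+Ks_n^-.$$
Hence
$$-W_n\le-\kappa\|r_n\|^2+(K+\Lambda)c_n\|r_n\|+K\big(c_n^2+\delta c_n+s_n^-+\|\psi_n\|\big)+\|Pr_n\|\,\|\Delta_n\|.$$
The first two terms together are at most $(K+\Lambda)^2c_n^2/(4\kappa)$. Since $c_n\to0$, for $L$ large and $n>L$ we obtain
$$-W_n\le\sigma''_n:=K\big(\delta c_n+s_n^-+\|\psi_n\|\big)+\|Pr_n\|\,\|\Delta_n\|.$$
Put $\sigma''_n=0$ for $n\le L$, and take $L$ so large that also $g^*\sum_{n>L}s_n^-\le\delta$. Then (13) and (15) give $[\sigma'']\le K\delta$. This proves (12).

*Step 3. Many copies.* Fix $\delta$, a positive integer $J$, and the constant $K$ in (12). We apply Step 2 successively with $N_1<L_1<N_2<\dots<N_J<L_J$.

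The sequence $\sigma'^{\,j}$ belonging to the $j$th copy has finite support. By (7) and (11),
$$\lim_n\sum_k|g_{nk}|\sigma'^{\,j}_k=\sum_k|g_k|\sigma'^{\,j}_k\le K\delta.$$
Choose $N_{j+1}$ so large that $\sum_k|g_{nk}|\sigma'^{\,j}_k\le2K\delta$ for all $n>N_{j+1}$. The same sum is zero for $n\le N_j$ and never exceeds $K$. Thus, for each $n$, at most one copy contributes more than $2K\delta$. Therefore
$$\Big[\sum_{j=1}^J(\sigma'^{\,j}+\sigma''^{\,j})\Big]\le K+3JK\delta.$$
The direct sum of the $J$ trajectories starts at $0\in H^J$. Lemma 2.4 gives $\sum_j\|X^j_n\|^2\le D(K+3JK\delta)$ for every $n$. Together with (12), this yields
$$\limsup_n\|x_n\|^2\le\frac{2DK}{J}+6DK\delta+2K^2\delta^2.$$
Let $J\to\infty$ and then $\delta\to0$. We conclude that $x_n\to0$.

**Part 2: (a) implies (b).**

*Condition (C1).* Let $Z$ be the $\ell^1$-sum, over $N\ge0$, of the Banach spaces $c_0(\{(l,k):k\le N<l\})$. For $(e^N)\in Z$, put $e_{lk}=\sum_{N=k}^{l-1}e^N_{lk}$. These errors satisfy (O1) with $\varepsilon_N=\|e^N\|$, and $e_k=0$ by dominated convergence. For the identity mapping of $\mathbb R$ and $u=0$, the orbit is
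$$x_n=\sum_{k<l\le n}g_{nl}a_{lk}e_{lk}.$$
This is a linear functional on $Z$ with norm $\max_{N<n}\sum_{k\le N<l\le n}|g_{nl}a_{lk}|$. By (a) and the uniform boundedness principle, $B<\infty$.

The rest of the proof uses only (C1) and the convergence of exact orbits. In view of Lemma 2.7, it will also prove the last two assertions of the theorem.

*Condition (C2).* This follows from Lemma 2.3.

Fix $\rho>\rho_0$. We shall use the following observation. Suppose a trajectory has $W_n\ge0$ up to some index and is then continued by $R_n=\lambda X_n$. It is an exact $\rho$-orbit for $\{0\}$, so $X_n\to0$ and $Y_n\to0$.

*Condition (C3).* Fix $k\ge1$ and a small $\delta>0$, and define a trajectory in $\mathbb R^2$ starting at $(1,0)$. Its first residual coordinate is zero for $n<k$, and is $\lambda$ times the first coordinate of $X_n$ for $n\ge k$. Its second residual coordinate is $\delta$ for $n=k$ and zero otherwise.

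Let $\Gamma=\{0\}\times[-g^*\delta,g^*\delta]$. Condition (O2) is clear for $n\ne k$, and it holds for $n=k$ if $(g^*+\rho)\delta^2\le\lambda/2$. For $n>k$, the second coordinate of $X_n$ is $-\delta g_{nk}$, so (O3) holds as well. By (a), $g_k=\lim_ng_{nk}$ exists. Also $g_0=1$.

Next, let $\beta\in\ell^1$ be a coordinatewise limit of a subsequence of the rows of $A$. Take a real trajectory $Y$ with all $W_n\ge0$. Let $Y^N$ agree with it up to $N$ and continue by $R_n=\lambda X_n$. The observation above gives $\sum_j\beta_jY^N_j=0$. By stability the sequences $Y^N$ are uniformly bounded, so $\sum_j\beta_jY_j=0$.

Apply this to $Y_j=1$, and to $Y_j=1-g_{jl}/\rho$ for $l\ge1$. We get $\sum_j\beta_jg_{jl}=0$ for all $l\ge0$, and so $\beta=0$ by Lemma 2.6(i). Since the rows are bounded in $\ell^1$, it follows that $a_{nk}\to0$ for each $k$.

*Condition (C4).* Suppose $\omega=0$. We use slowly turning directions, an idea from the counterexamples in [11, 13]. In $\ell^2$, pass from $\xi_i$ to $\xi_{i+1}$ along a quarter circle in $2^i$ equal steps, for $i=1,2,\dots$. The squares of the angles are summable. We obtain unit vectors $b_j\rightharpoonup0$, $j\ge0$, for which the products $\pi_j=\prod_{i<j}\langle b_i,b_{i+1}\rangle$ decrease to a positive limit.

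For a trajectory $(x_n,y_n,r_n)$ starting at $u$, put
$$v_N=\sum_{k\le N}\nu^N_ky_k=u-\sum_{k=1}^Ng_kr_k.$$
By (3) and (4), both expressions equal the limit obtained when the residuals after $N$ are set to zero.

Start with $u=b_0$ and $N_0=0$. Suppose the trajectory has been defined up to $N_j$, with $W_n\ge0$ and $\alpha:=\langle v_{N_j},b_j\rangle>\pi_j/2$. Continue it provisionally by
$$r_n=\lambda(x_n-\langle x_n,b_j\rangle b_j),\qquad n>N_j.$$
Then $W_n\ge0$ and $\langle x_n,b_j\rangle\to\alpha$. Also, $\langle v_N,b_j\rangle=\alpha$ for all $N\ge N_j$.

The components of $y_n$ orthogonal to $b_j$ are the same as for the continuation $r_n=\lambda x_n$, so they tend to zero. Since $\nu^N$ is bounded in $\ell^1$ and tends coordinatewise to $\omega=0$, we get $v_N\to\alpha b_j$. Hence we can end this stage at an index $N_{j+1}>N_j$ with
$$\langle v_{N_{j+1}},b_{j+1}\rangle>\pi_{j+1}/2,\qquad\|x_{N_{j+1}}\|>\pi_j/2.$$
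The resulting trajectory satisfies (O2) for $\Gamma=\{0\}$. It satisfies (O3) because $b_j\rightharpoonup0$. It does not converge strongly to zero, which contradicts (a).

*Condition (C5).* Take $\Gamma=(-\infty,0]\subset\mathbb R$ and $u=1$. Put $r_n=0$ for $n\le N$ and $r_n=\lambda x_n^+$ for $n>N$. This defines an exact $\rho$-orbit with $y_k=1$ for $k\le N$. By stability it is bounded independently of $N$. Since $\sum_k\omega_k=1$, we can choose $N$ so that $\sum_k\omega_ky_k>0$.

By (a), $x_n\to z$ for some $z\le0$, and then $y_n\to z$. If $z<0$, the residuals vanish eventually, and Lemma 2.6(ii) gives the contradiction $z=\sum_k\omega_ky_k>0$. Thus $z=0$. Since $r_n\ge0$, the sequence $t_n=y_n$ satisfies (C5). □

In a multistep inertial method, negative coefficients usually occur only near the diagonal. In that situation two of the five conditions follow from the others.

**Corollary 3.2.** *Let $\rho_0\ge0$, and suppose that*
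$$E:=\sup_N\sum_{k\le N<n}a_{nk}^-<\infty.\tag{16}$$
*Then all exact $\rho$-orbits with $\rho>\rho_0$ converge strongly to points of $\Gamma$ if and only if (C2), (C3) and (C4) hold. In that case all conclusions of Theorem 3.1 hold.*

*Proof.* By Lemma 2.3, either side implies (C2). We show that (C2) and (16) imply (C1).

The trajectory $Y_n=\mathbf 1_{n\le N}$ has residuals $R_n=\mathbf 1_{n>N}\sum_{k\le N}a_{nk}$. It satisfies $|X_n|\le1+2E$ and $\sum_nR_n^-\le E$. For $n>N$ we have $c^N_n=R_n+2\sum_{k\le N}a_{nk}^-$. Lemma 2.5(ii) therefore gives
$$[c^N]\le D'(1+2E)+2g^*E,$$
which is (C1). If (C3) and (C4) also hold, the same trajectory satisfies (C5) for large $N$. Now apply Theorem 3.1. □

**Corollary 3.3.** *Let $A$ be an array with $a_{nk}=0$ for $k<n-m$, where $m$ is fixed. Suppose that all its exact $\rho$-orbits are bounded, as is the case if they converge weakly. Let $0=p_0<p_1\le p_2\le\cdots$ satisfy*
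$$p_n\to\infty,\qquad p_{n+1}/p_n\to1,\qquad\sum_ka_{nk}p_k\le p_n\ \text{ for all large }n.$$
*Then, for every $\rho'>\rho$, every $\rho'$-orbit of the array defined by*
$$x_n=u+\sum_{k<n}a_{nk}\frac{p_k}{p_n}(y_k-u)\tag{17}$$
*converges strongly to $P_\Gamma(u+e_0)$. One may take $p_n=n$ whenever the mean lag $\sum_ka_{nk}(n-k)$ is eventually nonnegative.*

*Proof.* By Lemma 2.3, $A$ is $\rho$-stable and $g^*<\infty$. By (2) and induction on $n-k\le m$, the entries of $A$ are bounded. The new array $\tilde A$ satisfies
$$\tilde a_{nk}=a_{nk}\frac{p_k}{p_n},\qquad\tilde g_{nk}=g_{nk}\frac{p_k}{p_n}\quad(k\ge1),\qquad p_n\tilde a_{n0}=\sum_ka_{nk}(p_n-p_k).$$
Thus $p_n|\tilde a_{n0}|\le K(p_n-p_{(n-m)^+})$ for some $K$. It follows that $\tilde a_{n0}\to0$ and $\sum_{l\le n}p_l|\tilde a_{l0}|\le Kmp_n$. Hence $\tilde A$ satisfies (C3), with anchor weights $(1,0,0,\dots)$. It also satisfies (16), because $\tilde a_{n0}\ge0$ eventually.

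Take a trajectory of $\tilde A$ with all $W_l\ge0$. Then
$$p_lX_l=\sum_ka_{lk}(p_kY_k)+p_l\tilde a_{l0}Y_0,\qquad W(p_lX_l,p_lR_l)\ge0.$$
Fix $n$, and continue these rescaled sequences after $n$ with zero forcing and zero residuals. Lemma 2.5(i), applied to $A$, gives $p_n\|X_n\|\le\sqrt{D'}\,g^*Kmp_n\|Y_0\|$. So $\tilde A$ is $\rho$-stable, and Corollary 3.2 applies with $\rho_0=\rho$. □

**Remark 3.4.**

(i) Suppose that (16) holds, that $a_{nk}\to0$ for each $k\ge0$, and that $g_{nk}\to0$ for each $k\ge1$. The last two requirements are the matrix form of Halpern's conditions on the weights of $u$. For the class of all $\rho>\rho_0$, Corollary 3.2 then says that all exact orbits converge strongly to $P_\Gamma u$ if and only if all exact orbits are bounded.

(ii) The mappings in Lemma 2.7 need not be continuous. We do not claim that the conditions are necessary for the smaller class of nonexpansive mappings.

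(iii) The necessity of (C1) uses the errors. We do not characterize convergence without errors for arrays that satisfy neither (C1) nor (16).

## 4. Examples

**Example 4.1 (stationary multistep inertia).** Let $a(z)=\sum_{i=1}^ma_iz^i$ be a real polynomial with $a(1)=1$. Assume that $(1-a(z))/(1-z)$ has no zero in the closed unit disc. Its value $\ell=\sum_iia_i$ at $z=1$ is then positive. Put
$$\eta^*=\inf_{|z|=1,\ z\ne1}\frac{1-|a(z)|^2}{|1-a(z)|^2}.$$
For arbitrary $u,y_1,\dots,y_m$, consider
$$x_n=u+\sum_{i=1}^ma_i\Big(1-\frac in\Big)(y_{n-i}-u),\qquad y_n=Tx_n,\qquad n>m.\tag{18}$$

*If $T$ is demiclosed and $\eta$-demimetric with $\eta<\eta^*$, then $x_n\to P_{F(T)}u$ strongly. If $\eta^*<\eta<1$, then (18) is unbounded for some linear $\eta$-demimetric mapping of the plane and some starting values.*

By Corollary 3.3, the first assertion needs only the stability of the array with $a_{nk}=a_{n-k}$ for $k\ge1$ and $a_{n0}=\sum_{i\ge n}a_i$. This is the classical circle criterion (compare [15]), and we include the argument. Write
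$$h(z)=\frac{a(z)}{1-a(z)}=\frac{z}{\ell(1-z)}+\chi(z),$$
where $\chi$ is analytic near the closed disc and $\chi(0)=0$. Then
$$\rho^*:=\frac{1-\eta^*}{2}=\sup_{|z|=1,\ z\ne1}(-\operatorname{Re}h)=\frac1{2\ell}+\max_{|z|=1}(-\operatorname{Re}\chi)>0.$$
Formula (3) reads $X_n=V_n-(\chi*R)_n$. Here $V_n=Y_0-\ell^{-1}\sum_{k<n}R_k$, and $*$ denotes convolution with the Taylor coefficients of $\chi$. If all $W_k\ge0$, telescoping and Parseval's identity give
$$\rho\sum_{k<n}\|R_k\|^2\le\sum_{k<n}\langle R_k,X_k\rangle\le\frac\ell2\big(\|Y_0\|^2-\|V_n\|^2\big)+\rho^*\sum_{k<n}\|R_k\|^2.$$
For $\rho>\rho^*$ this bounds $\|V_n\|^2$ and $\sum_k\|R_k\|^2$, and hence $\|X_n\|^2$, by a multiple of $\|Y_0\|^2$.

For $0<\rho<\rho^*$, choose $z_0$ with $0<|z_0|<1$ and $-\operatorname{Re}h(z_0)>\rho$. On $\mathbb C=\mathbb R^2$ put $Tx=x/a(z_0)$. Since $x-Tx=-x/h(z_0)$, this mapping is $(1-2\rho)$-demimetric. With $u=0$, the unbounded sequence $y_n=z_0^{-n}/n$ solves (18). This proves the second assertion.

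For one inertial term, $a(z)=(1+\theta)z-\theta z^2$ with $|\theta|<1$. On the unit circle,
$$-\operatorname{Re}h(z)=1-\frac1{2(1-\theta)}+\frac{\theta}{1-\theta}\operatorname{Re}\frac1{1-\theta z}.$$
For either sign of $\theta$, the supremum is approached as $z\to1$. Therefore
$$\eta^*=-\frac{\theta(1+\theta)}{(1-\theta)^2}.\tag{19}$$
For resolvents, where $\eta=-1$, the condition becomes $\theta<1/3$. This is the bound known for weak convergence from [1]. The reversed inertia of [22] corresponds to $\theta<0$. It enlarges the admissible class of mappings, and the best value is $\theta=-1/3$, where $\eta^*=1/8$.

**Example 4.2 (a variational inequality and an infinite family).** Let $C\subset H$ be nonempty, closed and convex. Let $G:H\to H$ be monotone and $L$-Lipschitz, and let $0<\tau L<1$. Write $VI(C,G)$ for the set of $x\in C$ with $\langle Gx,y-x\rangle\ge0$ for all $y\in C$. Let $T_1,T_2,\dots$ be demiclosed $k$-demimetric mappings with $k<1$, and suppose that
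$$\Gamma=VI(C,G)\cap\bigcap_iF(T_i)\ne\emptyset.$$
Take $\gamma_i>0$ with $\sum_i\gamma_i=1$, and take $0<\beta<1-k$. Define $Qx$ by
$$\begin{cases}w=P_C(x-\tau Gx),\\ C_x=\{y:\langle x-\tau Gx-w,\,y-w\rangle\le0\},\\ z=P_{C_x}(x-\tau Gw),\\ Qx=z+\beta\sum_i\gamma_i(T_iz-z).\end{cases}$$
The series converges because $\|z-T_iz\|\le2\|z-q\|/(1-k)$ for $q\in\Gamma$.

We use two facts from [14]. First, the mapping $P_C(I-\tau G)$ is demiclosed and has fixed point set $VI(C,G)$. Second, for $q\in VI(C,G)$,
$$\|z-q\|^2\le\|x-q\|^2-(1-\tau L)\big(\|x-w\|^2+\|w-z\|^2\big).$$
For $q\in\Gamma$, the demimetric inequalities and the Cauchy–Schwarz inequality now give
$$\begin{aligned}\|x-q\|^2-\|Qx-q\|^2&\ge(1-\tau L)\big(\|x-w\|^2+\|w-z\|^2\big)+\beta(1-k-\beta)\sum_i\gamma_i\|z-T_iz\|^2\\&\ge\kappa\|x-Qx\|^2,\end{aligned}$$
where
$$\frac1\kappa=\frac2{1-\tau L}+\frac\beta{1-k-\beta}.$$
If $x-Qx\to0$ along a bounded sequence, then $x-w$, $w-z$ and each $z-T_iz$ tend to zero. Hence $Q$ is demiclosed and $(-\kappa)$-demimetric, with $F(Q)=\Gamma$.

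By (19), the method
$$y_n=Q\Big(u+(1+\theta)\frac{n-1}{n}(y_{n-1}-u)-\theta\,\frac{n-2}{n}(y_{n-2}-u)\Big),\qquad n\ge3,$$
converges strongly to $P_\Gamma u$ from any $y_1,y_2$, provided that $|\theta|<1$ and $\theta(1+\theta)<\kappa(1-\theta)^2$. This allows constant inertia of either sign, with no condition on $\|y_n-y_{n-1}\|$.

**Example 4.3 (condition (C5) cannot be omitted).** Let $x_1=u$, and for $n\ge2$ let
$$x_n=\alpha_nu+(1-\alpha_n)y_{n-1},\qquad\alpha_n=\frac{1+2\sin(\log n)}{n+3}.$$
For $1\le k\le n$, the number $g_{nk}=\prod_{k<l\le n}(1-\alpha_l)$ lies between two positive constant multiples of $k/n$. Hence (C1), (C3) and (C4) hold, with $\omega=(1,0,0,\dots)$. For $\rho=1/2$, the inequality $W_n\ge0$ means $\|Y_n\|\le\|X_n\|$. The triangle inequality then gives (C2) with $\rho_0=1/2$.

Now let $T$ be the projection of $\mathbb R$ onto $(-\infty,0]$, and let $u=1$. Over each sufficiently late maximal block of indices on which $\alpha_n<0$, the number $1-y_n\ge1$ is multiplied by at least a fixed factor greater than $1$. Thus $x_n$ does not tend to $P_{F(T)}u=0$. By Theorem 3.1, (C5) fails for this array.
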